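# A Short Proof of the Communication Lower Bound for Distributed Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ziomek, Wang and Yang (2022) proved a minimax lower bound for offline linear contextual bandits in which each machine sends one message of at most $B$ bits. With $A$ actions and contexts of dimension $C$, it shows that the centralised rate requires $\Omega(AC)$ bits per machine. We prove this theorem in about a page, for all parameter values and with the explicit constant $1/10$. The proof uses Laplace's rule of succession, the Cauchy–Schwarz inequality and one exponential moment. It needs no mutual information, no Fisher information, no reduction to testing and no tuned parameter. The same argument gives lower bounds for episodic and non-episodic MDPs, without the logarithmic losses of the original analysis.

## 1 Introduction

When experience is logged on many small devices, bandwidth can limit learning more than the amount of data does. Ziomek, Wang and Yang (2022), henceforth ZWY, model this by giving each of $m$ machines its own offline history and one message of at most $B$ bits. Their main theorem bounds from below the risk of estimating the parameters of a linear contextual bandit. They also give analogous bounds for value prediction in Markov decision processes (MDPs).

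Their proof imports a distance-based Fano inequality and a quantitative data-processing inequality from Zhang et al. (2013). It then bounds a mutual information in two different ways and tunes the size of a perturbation. The shortest alternative we know is the Fisher information method of Barnes, Han and Özgür (2020), with which we compare in Section 6.

This paper argues directly with the data, which in the hard instances are coin tosses. If the biases of the coins are drawn uniformly, then the error of *every* estimator has the same expected inner product with one explicit vector, made up of the sampling noise and the biases. Only the part of the noise that the messages reveal can contribute to this inner product. Short messages reveal little of the noise, so the error must be large.

| Problem | Base rate | Factor in ZWY | Factor here |
|---|---|---|---|
| Linear contextual bandits | $\frac{ACR^2}{mn\lambda}$ | $\Omega\big(\Phi(\frac{AC}{B},m)\big)$ | $\frac1{10}\Phi(\frac{AC}{B},m)$ |
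| Episodic MDP | $\frac{C(H-h)^2R^2}{S_hEm\lambda}$ | $\Omega\big(\Phi(\frac{C}{B\log m},\frac{m}{\log m})\big)$ | $\frac1{10}\Phi(\frac{C}{B},mE)$ |
| Non-episodic MDP | $\frac{CR^2}{(1-\gamma)^2Snm\lambda}$ | $\Omega\big(\Phi(\frac{C}{B\log m},\frac{m}{\log m})\big)$ | $\frac1{90}\Phi(\frac{C}{B},mn)$ |

*Table 1: Each lower bound is the base rate times the factor, where $\Phi(x,y)=\min\{\max\{x,1\},y\}$. The symbols are defined in Sections 3–5. The ZWY entry in the last row corrects a misprint (see Section 5).*

Table 1 collects the bounds. The contributions are the following.

- We give a self-contained proof of the main theorem of ZWY, without their condition $AC>12$. The whole proof is in Appendices A.1 and B.
- We obtain both MDP lower bounds from the same lemma. The budget needed to reach the base rate rises from $\Omega(C/\log m)$ to $\Omega(C)$.

## 2 Problem Formulations

We use the model of ZWY. The $m$ machines hold independent histories drawn from an unknown $P\in\mathcal P$, where $\mathcal P$ contains all distributions that meet the assumptions of the problem. Under a protocol $\Pi$, machine $i$ computes a binary string $Y^i$ from its own history. A server receives $Y=(Y^1,\dots,Y^m)$ and estimates a parameter $\theta(P)$. We allow private and shared randomness, and all norms are Euclidean.

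**Definition 1.** The worst-case risk of a protocol $\Pi$ and an estimator $\hat\theta$ is
$$W(\hat\theta,\Pi)=\sup_{P\in\mathcal P}\mathbb E\|\hat\theta(Y)-\theta(P)\|^2 .$$

**Definition 2.** The minimax risk $M$ with budget $B$ is the infimum of $W(\hat\theta,\Pi)$ over all estimators and all protocols whose messages have at most $B$ bits each.

As in ZWY, each lower bound is witnessed by a hard family of instances with fixed, publicly known contexts or features. In our families, a machine's history can be generated from $k$ tosses of each of $d$ coins, and $\theta$ is a multiple of the vector of biases. Lemma 4 in Appendix A shows that estimating the biases incurs mean squared error at least
$$\frac{d}{10mk}\min\Big\{\max\Big\{\frac dB,1\Big\},\,mk\Big\}.$$
For each problem it remains to identify $d$, $k$ and the multiple.

## 3 Parameter Estimation in Linear Contextual Bandits

There are $A$ arms with unknown parameters $\theta_1,\dots,\theta_A\in\mathbb R^C$. Pulling arm $a$ in context $c\in\mathbb R^C$ gives a random reward with mean $c^\top\theta_a$. Each machine holds $n$ independent pulls of every arm, at contexts fixed in advance. The target is $\theta=(\theta_1,\dots,\theta_A)\in\mathbb R^{AC}$. We write $R$ and $\lambda$ for the quantities that ZWY call $R_{\max}$ and $\lambda_{\min}$.

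**Assumption 1.** Every reward lies in $[-R,R]$.

**Assumption 2.** The contexts $c^1,\dots,c^n$ of each arm have norm at most $1$, and the smallest eigenvalue of $\sum_l c^l(c^l)^\top$ is $n\lambda\in(0,1]$.

The following is the main theorem of ZWY, with an explicit constant.

**Theorem 1.** *Let $A,C,m\ge1$, $n\ge C$ and $B\ge1$. Under Assumptions 1 and 2,*
$$M\ \ge\ \frac{ACR^2}{10\,mn\lambda}\,\min\Big\{\max\Big\{\frac{AC}{B},1\Big\},\,m\Big\}.$$

*Proof (sketch; in full in Appendix B).* With the contexts chosen by ZWY, each machine sees one toss of each of $d=AC$ coins. Draw their mean vector $\mu$ uniformly from $[-1,1]^d$, and let $\xi^i$ be the sampling noise at machine $i$. Laplace's rule shows that every estimator satisfies
$$\mathbb E\Big\langle\hat\mu-\mu,\ \sum_i\xi^i-2\mu\Big\rangle=\frac{2d}{3}.$$
Here $\xi^i$ may be replaced by $\mathbb E[\xi^i\mid\mu,Y^i]$. These vectors are uncorrelated, and each has second moment at most $\min\{3B,d\}$. Cauchy–Schwarz gives the result. ∎

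All three regimes of the theorem come from this one inequality. The term $3B$ gives the regime limited by communication, the term $d$ gives the centralised rate, and the term $2\mu$ gives the cap $m$. We next apply the argument with several tosses per machine.

## 4 Value Function Prediction in Episodic MDPs

Consider a fixed policy in an MDP with horizon $H$, and a level $h<H$ with $S_h$ states. The value of a state $s$ at this level is its expected total reward over the remaining $H-h$ transitions. It is assumed to equal $c_s^\top\theta$ for known features $c_s\in\mathbb R^C$.

**Assumption 3.** The features of the $S$ states under consideration (here $S=S_h$) have norm at most $1$, and the smallest eigenvalue of $\sum_s c_sc_s^\top$ is $S\lambda\in(0,1]$.

**Assumption 4.** Each machine holds $E$ episodes through each state of level $h$.

**Theorem 2.** *Let $S_h\ge C\ge1$ and $B\ge1$. Under Assumptions 1, 3 and 4,*
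$$M\ \ge\ \frac{C(H-h)^2R^2}{10\,S_hEm\lambda}\,\min\Big\{\max\Big\{\frac CB,1\Big\},\,mE\Big\}.$$

*Proof (sketch; in full in Appendix C).* One coin toss at level $h$ decides the sign of all the remaining rewards. Lemma 4 then applies with $d=C$ and $k=E$. ∎

This implies the episodic bound of ZWY and removes both of its factors $\log m$. Those factors come from truncating a likelihood ratio, a step that does not occur here.

## 5 Value Function Prediction in Non-episodic MDPs

Now the MDP has $S$ states and a discount factor $\gamma\in(0,1)$. The discounted value of state $s$ under the policy is $c_s^\top\theta$. Each machine holds $n$ independent transitions, with starting states drawn from the stationary distribution $\pi$.

**Assumption 5.** The chain of states is irreducible and aperiodic, $\pi_{\min}\le\pi(s)\le\pi_{\max}$ for every $s$, and $\pi_{\max}>0.01$.

**Theorem 3.** *Let $S\ge C\ge1$, $0<\gamma<1$ and $B\ge1$. Under Assumptions 1, 3 and 5,*
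$$M\ \ge\ \frac{CR^2}{90\,(1-\gamma)^2Snm\lambda}\,\min\Big\{\max\Big\{\frac CB,1\Big\},\,mn\Big\}.$$

*Proof (sketch; in full in Appendix D).* Let the chain stay in place with probability $\gamma$ and otherwise restart from $\pi$. Bounded rewards built from coin tosses can then produce the value function $R\mu/(3(1-\gamma))$. Lemma 4 applies with $d=C$ and $k=n$. ∎

ZWY include a further factor $1/\pi_{\max}$. By Assumption 5 this factor is below $100$, so it affects only the constant.

Their displayed statement also has $S\le C$ and $C\log m/B$, which we read as misprints for $S\ge C$ and $C/(B\log m)$. Assumption 3 forces $S\ge C$, and both their proof and their summary table point to $C/(B\log m)$. Theorem 3 implies the corrected statement. Appendix D shows that the literal one cannot hold.

## 6 Discussions

The contribution of this paper is the proof. The rate in Lemma 4 is known, and the hard instances for Theorems 1 and 2 are essentially those of ZWY, with a different prior. For one bounded observation per machine, the rate appears in Zhang et al. (2013) and Duchi et al. (2014, Proposition 2). Later treatments use strong data-processing inequalities (Braverman et al., 2016; Xu and Raginsky, 2017), geometric inequalities (Han et al., 2018) or Assouad's method (Acharya et al., 2023).

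The closest work is Barnes, Han and Özgür (2020), refined by Barnes and Özgür (2021). Theorem 3 of the former (arXiv numbering) would also give Lemma 4 up to a constant, and hence the removal of the logarithms. Its proof has four parts:

1. The score of a message is identified with a conditional expectation of the score of the data.
2. The Fisher information of a message is bounded through an Orlicz norm of the score. For coins, the parameter must be kept away from the boundary, where the score blows up.
3. The machines are combined by the chain rule for Fisher information.
4. The van Trees inequality is applied with a smooth prior that vanishes at the boundary.

We keep their idea of measuring a message by the squared norm of a conditional mean, but apply it to the bounded sampling noise rather than the score. Laplace's rule then replaces parts 1 and 4. Part 3 becomes the additivity of variance, and part 2 becomes one display that is valid on the whole cube.

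The individual steps also have precedents. Identity (2) below is a form of the fingerprinting lemma of differential privacy (Bun et al., 2017; Steinke and Ullman, 2017, Lemma 10), which those papers prove by differentiation and integration by parts. Livni (2023) used that lemma to bound mutual information from below. Applying Cauchy–Schwarz against a vector of posterior mean zero is the principle of Weinstein and Weiss (1988). Accordingly, inequality (3) can be read as a weighted van Trees inequality (Gill and Levit, 1995), although its proof does not use that theory. Related arguments with posterior means occur in the Gaussian CEO problem (Wang et al., 2010). Step 3 adapts the usual proof of the sub-Gaussian maximal inequality (Boucheron et al., 2013).

We have not revisited the algorithms of ZWY or their upper bounds.

## References

- J. Acharya, C. L. Canonne, Z. Sun and H. Tyagi. Unified lower bounds for interactive high-dimensional estimation under information constraints. *NeurIPS*, 2023. arXiv:2010.06562.
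- L. P. Barnes, Y. Han and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR* 21(236), 2020. arXiv:1902.02890.
- L. P. Barnes and A. Özgür. Fisher information and mutual information constraints. arXiv:2102.05802, 2021.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- M. Braverman, A. Garg, T. Ma, H. L. Nguyen and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.
- M. Bun, T. Steinke and J. Ullman. Make up your mind: the price of online queries in differential privacy. *SODA*, 2017. arXiv:1604.04618.
- J. C. Duchi, M. I. Jordan, M. J. Wainwright and Y. Zhang. Optimality guarantees for distributed statistical estimation. arXiv:1405.0782, 2014.
- R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 1995.
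- Y. Han, A. Özgür and T. Weissman. Geometric lower bounds for distributed parameter estimation under communication constraints. *COLT*, 2018. arXiv:1802.08417.
- R. Livni. Information theoretic lower bounds for information theoretic upper bounds. arXiv:2302.04925, 2023.
- T. Steinke and J. Ullman. Tight lower bounds for differentially private selection. *FOCS*, 2017. arXiv:1704.03024.
- J. Wang, J. Chen and X. Wu. On the sum rate of Gaussian multiterminal source coding: new proofs and results. *IEEE Trans. Inf. Theory* 56(8), 2010.
- E. Weinstein and A. J. Weiss. A general class of lower bounds in parameter estimation. *IEEE Trans. Inf. Theory* 34(2), 1988.
- A. Xu and M. Raginsky. Information-theoretic lower bounds on Bayes risk in decentralized estimation. *IEEE Trans. Inf. Theory* 63(3), 2017. arXiv:1607.00550.
- Y. Zhang, J. C. Duchi, M. I. Jordan and M. J. Wainwright. Information-theoretic lower bounds for distributed statistical estimation with communication constraints. *NIPS*, 2013.
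- J. K. Ziomek, J. Wang and Y. Yang. Settling the communication complexity for distributed offline reinforcement learning. arXiv:2202.04862, 2022.

## Appendix A. A General Method for the Lower Bounds

### A.1 Estimating the biases of coins

A *coin vector* with mean $\mu\in[-1,1]^d$ is a random element of $\{-1,1\}^d$ with independent coordinates and expectation $\mu$. We use two textbook facts.

*Laplace's rule.* Suppose a coin has a uniformly random probability $p$ of heads and shows $q$ heads in $N$ tosses. The posterior mean of $p$ is
$$\frac{\int_0^1p^{q+1}(1-p)^{N-q}\,dp}{\int_0^1p^{q}(1-p)^{N-q}\,dp}=\frac{q+1}{N+2}.$$
Apply this to each coordinate, with $\mu_j=2p-1$. If $\mu$ is uniform on $[-1,1]^d$, its posterior mean given $N$ coin vectors is their sum divided by $N+2$.

*Hoeffding's lemma.* A random sign $x$ satisfies $\mathbb E e^{t(x-\mathbb Ex)}\le e^{t^2/2}$ for all real $t$. Indeed, the logarithm of the left side and its derivative vanish at $t=0$. Its second derivative is the variance of a tilted random sign, so it is at most $1$.

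**Lemma 4.** *Let $\mu$ be uniform on $[-1,1]^d$. Given $\mu$, let each of $m$ machines hold $k$ coin vectors with mean $\mu$, all independent, and send one message of at most $B\ge1$ bits. Every estimator $\hat\mu$ based on the messages satisfies*
$$\mathbb E\|\hat\mu-\mu\|^2\ \ge\ \frac{d}{10mk}\min\Big\{\max\Big\{\frac dB,1\Big\},\,mk\Big\}.\tag{1}$$

*Proof.* The left side is an average over the random seeds of the protocol and the estimator, so we may fix those seeds. Let $X^i$ be the sum of the coin vectors of machine $i$, and let $\xi^i=X^i-k\mu$ be its sampling noise.

**Step 1: an identity for all estimators.** Put
$$U=\sum_i\xi^i-2\mu=\sum_iX^i-(mk+2)\mu .$$
By Laplace's rule, $U$ has mean zero given the data, so $\mathbb E\langle\hat\mu,U\rangle=0$. Also $\mathbb E[U\mid\mu]=-2\mu$. Therefore
$$\mathbb E\langle\hat\mu-\mu,U\rangle=2\,\mathbb E\|\mu\|^2=\frac{2d}{3}.\tag{2}$$

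**Step 2: Cauchy–Schwarz.** Let $Z^i=\mathbb E[\xi^i\mid\mu,Y^i]$. Given $\mu$, the machines are independent. Hence $\mathbb E[U\mid\mu,Y]=\sum_iZ^i-2\mu$, and the $Z^i$ are independent and centred given $\mu$. The error $\hat\mu-\mu$ is a function of $(\mu,Y)$, so we may replace $U$ in (2) by $\sum_iZ^i-2\mu$. Cauchy–Schwarz then gives
$$\Big(\frac{2d}{3}\Big)^2\ \le\ \mathbb E\|\hat\mu-\mu\|^2\cdot\Big(\sum_i\mathbb E\|Z^i\|^2+\frac{4d}{3}\Big).\tag{3}$$

**Step 3: one message.** Condition on $\mu$ and drop the index $i$. Since $Z$ is a conditional expectation of $\xi$,
$$\mathbb E\langle Z,\xi\rangle=\mathbb E\|Z\|^2\le\mathbb E\|\xi\|^2\le kd .$$
There are fewer than $2^{B+1}\le4^B$ possible messages, so $Z$ takes at most $4^B$ values $z$. For each fixed $z$, Hoeffding's lemma applied to the $kd$ independent signs gives $\mathbb E e^{\langle z,\xi\rangle/k}\le e^{\|z\|^2/(2k)}$. Apply Jensen's inequality, and then bound the term $z=Z$ by the sum over all $z$:
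$$\exp\frac{\mathbb E\|Z\|^2}{2k}\ \le\ \mathbb E\exp\frac{2\langle Z,\xi\rangle-\|Z\|^2}{2k}\ \le\ \sum_z\mathbb E\exp\frac{2\langle z,\xi\rangle-\|z\|^2}{2k}\ \le\ 4^B .$$
Since $2\ln4<3$, we have $\mathbb E\|Z\|^2\le k\min\{3B,d\}$ for every $\mu$.

Substituting this into (3) yields
$$\mathbb E\|\hat\mu-\mu\|^2\ \ge\ \frac{4d^2/9}{3mk\min\{B,d\}+4d/3}\ \ge\ \frac{4}{39}\cdot\frac{d^2}{\max\{mk\min\{B,d\},\,d\}},$$
which is (1) with $4/39$ in place of the smaller constant $1/10$. ∎

### A.2 Interactive protocols

This subsection is not needed for Theorems 1–3. It shows that the same proof covers machines that write on a common blackboard for any number of rounds, using at most $mB$ bits in total.

Let $Y$ be the transcript, and put $Z^i=\mathbb E[\xi^i\mid\mu,Y]$. With the seeds fixed, the data that produce a given transcript form a product set over the machines. The $\xi^i$ are therefore independent given $(\mu,Y)$, and so
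$$\mathbb E\langle Z^i,Z^j\rangle=\mathbb E\langle\xi^i,\xi^j\rangle=0\qquad(i\ne j).$$
Together with $\mathbb E[Z^i\mid\mu]=0$, this gives (3). Now apply Step 3 once, to the vector $(\xi^1,\dots,\xi^m)\in\mathbb R^{md}$ and the whole transcript. It gives $\sum_i\mathbb E\|Z^i\|^2\le k\min\{3mB,md\}$, and (1) follows as before.

## Appendix B. Proof of Theorem 1

For each arm, let the first $C$ contexts be $\sqrt{n\lambda}\,e_1,\dots,\sqrt{n\lambda}\,e_C$, and let the others be zero. Assumption 2 holds.

Given $\mu\in[-1,1]^{AC}$, let each machine draw one coin vector $x$ with mean $\mu$. The $j$th pull of arm $a$ pays $Rx_{a,j}$ if $j\le C$, and pays $0$ otherwise. This is a linear bandit that satisfies Assumption 1, with parameter
$$\theta=\rho\mu,\qquad\rho=\frac{R}{\sqrt{n\lambda}}.$$

Any protocol with estimator $\hat\theta$ thus gives an estimator $\hat\mu=\hat\theta/\rho$ for the problem of Lemma 4, with $d=AC$ and $k=1$. The worst-case risk is at least the average risk over $\mu$. Hence $M$ is at least $\rho^2$ times the right side of (1), which is the claim. ∎

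## Appendix C. Proof of Theorem 2

Number the states of level $h$ from $1$ to $S_h$. Set $c_s=\sqrt{S_h\lambda}\,e_s$ for $s\le C$ and $c_s=0$ otherwise, so that Assumption 3 holds. Given $\mu\in[-1,1]^C$, put $\mu_s=0$ for $s>C$.

As in ZWY, episodes start at level $h$. Each later level has two states, $+$ and $-$. From state $s$ the process moves to $\pm$ with probability $(1\pm\mu_s)/2$, and it keeps that sign until the episode ends. Each transition pays $R$ times the sign of the state entered.

The two states of any later level have opposite values, which are linear in the features $\pm e_1$. At level $h$, the value of $s$ is $(H-h)R\mu_s=c_s^\top\theta$, where
$$\theta=\rho\mu,\qquad\rho=\frac{(H-h)R}{\sqrt{S_h\lambda}}.$$

A machine can generate its history from $E$ coin vectors $x^1,\dots,x^E$. The $l$th episode from a state $s\le C$ takes the sign $x^l_s$, and episodes from the other states use private fair coins. As in Appendix B, $M$ is at least $\rho^2$ times the right side of (1), now with $d=C$ and $k=E$. ∎

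## Appendix D. Proof of Theorem 3

Set $c_s=\sqrt{S\lambda}\,e_s$ for $s\le C$ and $c_s=0$ otherwise. Fix any positive distribution $\pi$ allowed by Assumption 5, and take the transition matrix
$$Q=\gamma I+(1-\gamma)\mathbf 1\pi^\top .$$
Its entries are positive, so the chain is irreducible and aperiodic. Its stationary distribution is $\pi$, and
$$I-\gamma Q=(1-\gamma)\big[(1+\gamma)I-\gamma\mathbf 1\pi^\top\big].$$

Pad $\mu\in[-1,1]^C$ and its coin vectors with zeros to length $S$. On a transition out of state $s$, draw a fresh coin vector $x$ and pay
$$r=\frac R3\big[(1+\gamma)x_s-\gamma\,\pi^\top x\big].$$
Then $|r|\le R(1+2\gamma)/3\le R$. The vector of mean rewards is $\bar r=\frac{R}{3(1-\gamma)}(I-\gamma Q)\mu$, so the value function is
$$(I-\gamma Q)^{-1}\bar r=\frac{R}{3(1-\gamma)}\,\mu .$$
This is linear in the features, with
$$\theta=\rho\,(\mu_1,\dots,\mu_C),\qquad\rho=\frac{R}{3(1-\gamma)\sqrt{S\lambda}}.$$

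The law of the states does not depend on $\mu$, so a machine can generate its history from $n$ coin vectors and private randomness. As in Appendix B, $M$ is at least $\rho^2$ times the right side of (1), with $d=C$ and $k=n$. ∎

**Remark (the misprinted factor).** Take $S=C=13$, $S\lambda=1$, $\pi_{\min}=\pi_{\max}=1/13$, $\gamma=1/2$, $R=1$, $n=1$ and $B=9$. Each machine can send its two states and an unbiased random rounding of its reward to $\pm1$, because $2\cdot13^2<2^9$.

The empirical transition matrix and the empirical mean rewards then have mean squared error $O(1/m)$, uniformly over the instances. The map $(Q,\bar r)\mapsto(I-\gamma Q)^{-1}\bar r$ is Lipschitz on stochastic matrices and bounded reward vectors, and Assumption 3 makes the features orthonormal. Hence $M=O(1/m)$. A lower bound with the factor $C\log m/B$ would instead give $M=\Omega((\log m)/m)$.
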